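# Which Norms Can Replace the Frobenius Norm in the Block Multiple Measurement Vectors Algorithm?

Claude

*Autonomous unpublished manuscript*

## Abstract

The block multiple measurement vectors (BMMV) algorithm seeks the support of a block $K$-joint sparse matrix $X$ from $Y=\Psi X+V$ by ranking $d\times H$ correlation matrices in the Frobenius norm. We replace this norm by an arbitrary continuous, absolutely homogeneous, positive score and find the exact threshold on the block restricted isometry constant $\delta_{K+1}$ for noiseless recovery without a wrong selection. For $K\ge2$, the threshold equals $1/\sqrt{K+1}$ if the score is a maximum of weighted Frobenius norms, and it is strictly smaller otherwise. For the Schatten $p$-norm with $p<2$ it is $(1+K\min\{K,d,H\}^{2/p-1})^{-1/2}$. For $K\ge2$ and every optimal norm, we prove that the known noisy guarantee holds with an unchanged constant when signal, noise and residual are measured in that norm. For the spectral norm and the largest column norm, with $d,H\ge K+1$, we determine the exact constant and show that the known one is asymptotically optimal as $K\to\infty$. Finally, we characterize weighted Frobenius norms by their first-iteration guarantee when several blocks are selected at once.

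**Keywords**

Support Recovery, Block Multiple Measurement Vectors Algorithm, Block Restricted Isometry Property, Selection Rule, Matrix Norms

## 1. Introduction

Compressed sensing [1] [2] studies how a sparse signal can be found from few linear measurements. Greedy methods, led by orthogonal matching pursuit (OMP) [3], are among the cheapest ways of doing so. When $H$ signals share a support made of blocks, the measurements take the form

$$Y=\Psi X+V, \tag{1}$$

where $\Psi\in\mathbb R^{M\times N}$, $X\in\mathbb R^{N\times H}$, $N=Pd$, and $V$ is noise. The columns of $\Psi$ are divided into blocks $\Psi[1],\dots,\Psi[P]$ of length $d$, and the rows of $X$ into matching blocks $X[i]\in\mathbb R^{d\times H}$. Write $\Omega=supp(X)=\{i: X[i]\ne\mathbf 0\}$. The matrix $X$ is *block $K$-joint sparse* if $|\Omega|\le K$. The block restricted isometry constant $\delta_K$ [4] is the least $\delta\ge0$ for which

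$$(1-\delta)\|x\|_2^2\le\|\Psi x\|_2^2\le(1+\delta)\|x\|_2^2 \tag{2}$$

holds whenever the vector $x$ has at most $K$ nonzero blocks.

The block multiple measurement vectors (BMMV) algorithm [5] is Algorithm 1 with $f=\|\cdot\|_F$. We allow $f$ to be any *score*, meaning a continuous function on $\mathbb R^{d\times H}$ with $f(sC)=|s|f(C)$ for real $s$ and $f(C)>0$ for $C\neq\mathbf 0$.

> **Algorithm 1** BMMV with score $f$
>
> Start from $R^0=Y$, $\Omega_0=\emptyset$. For $k=1,2,\dots$, as long as $R^{k-1}$ does not meet the stopping rule:
>
> 1. (Identify) Choose $\omega^k$ maximizing $f(\Psi[i]^{\mathrm T}R^{k-1})$ over $1\le i\le P$.
> 2. (Augment) Put $\Omega_k=\Omega_{k-1}\cup\{\omega^k\}$.
> 3. (Estimate) Fit $Y$ by least squares on the blocks in $\Omega_k$.
> 4. (Update) Let $R^k$ be the residual of this fit.

We say that the algorithm *succeeds* if, however ties are broken, it selects the indices of $\Omega$ in $|\Omega|$ iterations and then stops. Without noise, the stopping rule is $R^k=\mathbf 0$.

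The Frobenius score has been studied closely. Fu *et al.* [5] proved noiseless recovery under $\delta_{K+1}<1/(\sqrt K+1)$, and Shi *et al.* [6] reached the sharp bound $1/\sqrt{K+1}$. Pan and Zhang [7] treated $\|V\|_F\le\varepsilon$ with the stopping rule $\|R^k\|_F\le\varepsilon$ and obtained success under

$$\delta_{K+1}<\frac1{\sqrt{K+1}},\qquad \min_{i\in\Omega}\|X[i]\|_F>\frac{2\varepsilon}{1-\sqrt{K+1}\,\delta_{K+1}}. \tag{3}$$

These results parallel those for OMP [8] [9] and block OMP [10], where the second condition in (3) was later weakened [11] [12].

For $d=1$, other scores are common. Tropp *et al.* [13] use the $\ell_1$ norm, and Gribonval *et al.* [14] use $\ell_p$ norms. Chen and Huo [15] showed that one noiseless recovery condition serves all these norms, and Determe *et al.* [16] gave restricted isometry conditions for the $\ell_1$ rule. Non-Euclidean block norms appear in a different pursuit algorithm in [17], and rules that rescale the residual to exploit its rank appear in [18]. To our knowledge, it has not been asked which scores Algorithm 1 can use when the correlations $\Psi[i]^{\mathrm T}R$ are matrices rather than vectors.

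A detail of [7] suggests the question. The test matrix in Equation (11) of that paper is normalized one column at a time. Such a matrix is dual to the *sum of the column norms*, the natural block form of the rule in [13], rather than to the Frobenius norm. The conclusion (3) is correct, as one sees by applying [10] to $I_H\otimes\Psi$. But does the distinction between the two norms matter, and for which norms is (3) true?

We answer both questions.

- Every score has an exact noiseless threshold (Theorem 7). For $K\ge2$ it equals $1/\sqrt{K+1}$ precisely when the score is a maximum of weighted Frobenius norms, and it is smaller otherwise (Theorem 8).
- The loss can be large. For the sum of the column norms and $d,H\ge K$, the threshold is $1/\sqrt{K^2+1}$ (Corollary 9). No loss occurs for this norm when $d=1$ or $H=1$.
- For $K\ge2$, the guarantee (3) holds for every optimal norm, with all Frobenius norms replaced by that norm (Corollary 13). For the spectral norm and the largest column norm with $d,H\ge K+1$, we find the exact constant (Theorem 12). It shows that the factor $2$ in (3) cannot be lowered for the class as a whole.
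- Only weighted Frobenius norms keep the first-iteration guarantee of [19] for all sparsities and all numbers of blocks selected at once (Theorem 15).

## 2. Preliminaries

### 2.1. Notation

We assume $P\ge K+1$. An index outside $\Omega$ is called *wrong*. For an index set $\Gamma$, the matrices $\Psi[\Gamma]$ and $X[\Gamma]$ collect the corresponding blocks, and $\mathscr P^\perp[\Gamma]$ is the orthogonal projector onto the complement of the range of $\Psi[\Gamma]$. We write $\langle A,B\rangle=\operatorname{tr}A^{\mathrm T}B$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The spectral norm is $\|\cdot\|_2$, the Schatten $p$-norm is $\|\cdot\|_{S_p}$, and $\|C\|_{2,p}$ is the $\ell_p$ norm of the list of Euclidean column norms of $C$. Put $\nu=H(H+1)/2$.

Let $\mathcal W$ be a compact set of positive semidefinite $H\times H$ matrices with no common nonzero null vector. For a matrix $B$ with $H$ columns and any number of rows, define

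$$\|B\|_{\mathcal W}=\max_{W\in\mathcal W}\|BW^{1/2}\|_F . \tag{4}$$

We call this a *quadratic norm*. It satisfies $\|AB\|_{\mathcal W}\le\|A\|_2\|B\|_{\mathcal W}$. The notion extends the Q-norms of matrix analysis [20, Section IV.2] beyond the unitarily invariant case.

For $2\le p\le\infty$, both $\|\cdot\|_{S_p}$ and $\|\cdot\|_{2,p}$ are quadratic: take the positive semidefinite matrices, respectively the nonnegative diagonal matrices, in the unit ball of the norm dual to $S_{p/2}$. When $d=1$ every norm is quadratic: take the matrices $ww^{\mathrm T}$ with $w$ in the dual unit ball.

Two numbers are attached to a score $f$. The first is

$$\Lambda_K(f)=\max\Big\{f(C):\ C^{\mathrm T}C\preceq\sum_{i=1}^KC_i^{\mathrm T}C_i,\ \ f(C_1),\dots,f(C_K)\le1\Big\}, \tag{5}$$

where $C,C_1,\dots,C_K\in\mathbb R^{d\times H}$. The maximum exists by compactness. The second, $D(f)$, is the infimum of all $D$ such that $\|\cdot\|_{\mathcal W}\le f\le D\|\cdot\|_{\mathcal W}$ on $\mathbb R^{d\times H}$ for some quadratic norm.

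### 2.2. Some Useful Lemmas

**Lemma 1** ([10], Lemmas 1 and 2) *The constants $\delta_K$ are nondecreasing in $K$. If $\Gamma$ and $T$ are disjoint and $\delta_{|\Gamma|+|T|}\le\delta<1$, then the Gram matrix of $\mathscr P^\perp[\Gamma]\Psi[T]$ has its eigenvalues in $[1-\delta,1+\delta]$.*

**Lemma 2** ([21]) *$B^{\mathrm T}B\preceq C^{\mathrm T}C$ if and only if $B=AC$ for some $A$ with $\|A\|_2\le1$.*

Thus the constraint on $C$ in (5) says that $C=\sum_iA_iC_i$, where the $A_i$ are $d\times d$ matrices with $\sum_iA_iA_i^{\mathrm T}\preceq I$.

**Lemma 3** (Rotfel'd's inequality; [20], Section IV.2) *If $0<s\le1$ and $\mathbf 0\preceq S\preceq\sum_iS_i$ with all $S_i\succeq\mathbf 0$, then $\operatorname{tr}S^s\le\sum_i\operatorname{tr}S_i^s$.*

The next lemma uses a separation argument familiar from the theory of $2$-convex spaces [22].

**Lemma 4** *For a score $f$, let*
$$\mathcal W_f=\{W\succeq\mathbf 0:\ \operatorname{tr}(CWC^{\mathrm T})\le f(C)^2\text{ for all }C\in\mathbb R^{d\times H}\}.$$
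*This set is compact and convex, and it contains a positive multiple of $I$. If a symmetric matrix $S$ satisfies $\langle W,S\rangle\le1$ for all $W\in\mathcal W_f$, then*

$$S\preceq\sum_{l=0}^{\nu}\lambda_lC_l^{\mathrm T}C_l \tag{6}$$

*for some $\lambda_l\ge0$ with sum $1$ and some $C_l$ with $f(C_l)\le1$.*

**Proof** The first assertion holds because $f$ lies between two positive multiples of $\|\cdot\|_F$. Let $\mathcal K$ be the convex hull of $\{C^{\mathrm T}C:f(C)\le1\}$, which is compact. The symmetric matrices lying below some element of $\mathcal K$ form a closed convex set $\mathcal K_-$.

If $S\notin\mathcal K_-$, some symmetric $W\ne\mathbf 0$ satisfies $\langle W,S\rangle>s:=\sup_{S'\in\mathcal K_-}\langle W,S'\rangle$. Finiteness of $s$ forces $W\succeq\mathbf 0$. Also $s>0$, since $\mathcal K$ contains a positive multiple of every $ww^{\mathrm T}$. Then $W/s\in\mathcal W_f$ and $\langle W/s,S\rangle>1$, a contradiction. So $S\in\mathcal K_-$, and Carathéodory's theorem gives (6). ∎

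## 3. Main Results

We begin by describing exactly which correlations are compatible with (2).

**Lemma 5** *Let $0<\delta<1$ and $t=\delta/\sqrt{1-\delta^2}$. Let $\Omega$ and $J$ be disjoint index sets of sizes $K$ and $L$.*

*(a) If $\delta_{K+L}\le\delta$ and the columns of $R$ lie in the range of $\Psi[\Omega]$, then $C=\Psi^{\mathrm T}R$ satisfies*

$$C[J]^{\mathrm T}C[J]\preceq t^2\,C[\Omega]^{\mathrm T}C[\Omega]. \tag{7}$$

*(b) Conversely, let $C[\Omega]$ and $C[J]$ satisfy (7). Define $X$ by $X[\Omega]=C[\Omega]/(1-\delta^2)$ and $X[J]=\mathbf 0$. Then some $\Psi$ with $K+L$ blocks has $\delta_{K+L}\le\delta$ and $\Psi^{\mathrm T}\Psi X=C$.*

**Proof** (a) Write $R=\Psi[\Omega]Z$, fix $w\in\mathbb R^H$, and put $x=Zw$. The Gram matrix $G$ of $\Psi[\Omega\cup J]$ satisfies $\|G-I\|_2\le\delta$, and $G-I$ maps $(x,\mathbf 0)$ to $(C[\Omega]w-x,\ C[J]w)$. Hence

$$\|C[J]w\|_2^2\le\delta^2\|x\|_2^2-\big(\|x\|_2-\|C[\Omega]w\|_2\big)^2\le t^2\|C[\Omega]w\|_2^2,$$

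where the last step maximizes a quadratic in $\|x\|_2$.

(b) By Lemma 2, $C[J]=tAC[\Omega]$ with $\|A\|_2\le1$. Put $q=1-\delta^2$ and

$$E=\begin{bmatrix}-\delta I&\sqrt q\,A^{\mathrm T}\\ \sqrt q\,A&\delta I\end{bmatrix}.$$

The matrix $E^2$ is block diagonal with blocks $\delta^2I+qA^{\mathrm T}A$ and $\delta^2I+qAA^{\mathrm T}$, so $\|E\|_2\le1$. Thus $\Psi=(I+\delta E)^{1/2}$ has $\delta_{K+L}\le\delta$. The two parts of $(I+\delta E)X$ are $qX[\Omega]=C[\Omega]$ and $\delta\sqrt q\,AX[\Omega]=C[J]$. ∎

**Remark 6** *Part (a) is an inequality of Wielandt type, and the matrix in (b) is a block form of the extremal examples in [8] [10]. The analyses of the Frobenius score need only the trace of (7). Other scores require the full matrix inequality.*

**Theorem 7** *Let $V=\mathbf 0$, let $f$ be a score, and put*

$$\delta_K^*(f)=\frac1{\sqrt{1+\Lambda_K(f)^2}}. \tag{8}$$

*(a) If $\delta_{K+1}<\delta_K^*(f)$, then Algorithm 1 succeeds for every block $K$-joint sparse $X$.*

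*(b) If $\delta_K^*(f)\le\delta<1$, there are $\Psi$ with $\delta_{K+1}\le\delta$ and $X$ with $K$ nonzero blocks such that a wrong index has the largest score in the first iteration. Its score is strictly the largest if $\delta>\delta_K^*(f)$.*

**Proof** With $t$ as in Lemma 5, the inequality $\delta<\delta_K^*(f)$ is equivalent to $t\Lambda_K(f)<1$.

(a) Fix $\delta$ strictly between $\delta_{K+1}$ and $\delta_K^*(f)$. Suppose that the indices selected so far form a proper subset $\Gamma$ of $\Omega$. The residual $R=\mathscr P^\perp[\Gamma]\Psi X$ is nonzero by Lemma 1, and its columns lie in the range of $\Psi[\Omega]$. So $C=\Psi^{\mathrm T}R$ satisfies $c:=\max_{i\in\Omega}f(C[i])>0$. This maximum is not attained on $\Gamma$, where $C$ vanishes.

For a wrong index $j$, Lemma 5(a) and (5) give $f(C[j])\le t\Lambda_K(f)c<c$. Here we pad with zero matrices if $|\Omega|<K$. Hence the next index belongs to $\Omega\setminus\Gamma$. After $|\Omega|$ iterations the residual is zero.

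(b) Let $C,C_1,\dots,C_K$ attain (5). We may take every $C_i$ nonzero, since replacing a zero matrix by one of score $1$ preserves the constraints. Lemma 5(b) realizes $C_1,\dots,C_K$ as the correlations on $\Omega$ and $tC$ as the correlation of a wrong block. The former have scores at most $1$, and the latter has score $t\Lambda_K(f)$. ∎

We next identify the scores with the best threshold.

**Theorem 8** *Every score satisfies*

$$\max\{K,\ (K-\nu)D(f)^2\}\le\Lambda_K(f)^2\le KD(f)^2. \tag{9}$$

*In particular, $\delta_K^*(f)\le1/\sqrt{K+1}$. For any given $K\ge2$, equality holds if and only if $f$ is a quadratic norm.*

**Proof** Taking $C_1=\dots=C_K$ of score $1$ and $C=\sqrt KC_1$ shows that $\Lambda_K(f)^2\ge K$.

Let $g=\|\cdot\|_{\mathcal W_f}$. This is the largest quadratic norm below $f$, so $D(f)=\max_{C\ne\mathbf 0}f(C)/g(C)$. Matrices admissible in (5) satisfy

$$f(C)^2\le D(f)^2g(C)^2\overset{(i)}{\le}D(f)^2\sum_ig(C_i)^2\le KD(f)^2,$$

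where (i) follows by pairing the constraint in (5) with each $W\in\mathcal W_f$.

For the remaining bound in (9), let $K>\nu$ and choose $C$ with $g(C)=1$ and $f(C)=D(f)$. Apply Lemma 4 to $S=C^{\mathrm T}C$, and put $k_l=\lceil(K-\nu)\lambda_l\rceil$. The $k_l$ sum to less than $K+1$, hence to at most $K$, and

$$(K-\nu)\,C^{\mathrm T}C\preceq\sum_lk_lC_l^{\mathrm T}C_l.$$

Using $k_l$ copies of $C_l$ in (5) gives $\Lambda_K(f)^2\ge(K-\nu)D(f)^2$.

If $f$ is quadratic, then $D(f)=1$ and $\Lambda_K(f)^2=K$. For the converse we first show that

$$\Lambda_{KL}(f)\le\Lambda_K(f)\Lambda_L(f).$$

Let $C=\sum_{i=1}^{KL}A_iC_i$ with $\sum_iA_iA_i^{\mathrm T}\preceq I$ and $f(C_i)\le1$. Split the indices into $K$ groups $I_s$ of size $L$, and put $B_s=(\sum_{i\in I_s}A_iA_i^{\mathrm T})^{1/2}$. By Lemma 2, transposed, $A_i=B_sA_i'$ for $i\in I_s$, where $\sum_{i\in I_s}A_i'A_i'^{\mathrm T}\preceq I$. The matrices $C_s'=\sum_{i\in I_s}A_i'C_i$ therefore have scores at most $\Lambda_L(f)$. Since $C=\sum_sB_sC_s'$ and $\sum_sB_sB_s^{\mathrm T}\preceq I$, the claim follows.

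Now suppose that $\Lambda_K(f)^2=K$ for some $K\ge2$. Then (9) gives

$$(K^r-\nu)D(f)^2\le\Lambda_{K^r}(f)^2\le K^r\qquad(r\ge1).$$

Letting $r\to\infty$ yields $D(f)=1$, that is, $f=g$. ∎

By (9), $\delta_K^*(f)\sim1/(D(f)\sqrt K)$ as $K\to\infty$ with $d$, $H$ and $f$ fixed. For the usual norms we can be explicit at finite $K$.

**Corollary 9** *Let $m=\min\{K,d,H\}$.*

*(a) For $2\le p\le\infty$, both $\|\cdot\|_{S_p}$ and $\|\cdot\|_{2,p}$ have threshold $1/\sqrt{K+1}$.*

*(b) For $0<p<2$, the threshold of $\|\cdot\|_{S_p}$ is $(1+Km^{2/p-1})^{-1/2}$.*

*(c) For $1\le p<2$,*
$$\lfloor K/m\rfloor\,m^{2/p}\le\Lambda_K(\|\cdot\|_{2,p})^2\le Km^{2/p-1}.$$
*Hence the formula in (b) also holds for $\|\cdot\|_{2,p}$ whenever $m$ divides $K$.*

**Proof** Part (a) follows from Theorem 8. For the other parts, put $s=2/p-1$ and let $C,C_i$ be admissible in (5). For $p<2$ both scores dominate the Frobenius norm, so $\|C\|_F^2\le K$.

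(b) Hölder's inequality gives $\|C\|_{S_p}^2\le K\min\{d,H\}^s$. Lemma 3 gives $\|C\|_{S_p}^p\le K$, that is, $\|C\|_{S_p}^2\le K\cdot K^s$. Together these show that $\Lambda_K^2\le Km^s$.

For equality, choose unit vectors $v_1,\dots,v_K\in\mathbb R^m\subseteq\mathbb R^H$ with $\sum_iv_iv_i^{\mathrm T}=(K/m)I_m$. Such tight frames exist for all $K\ge m$ [23]. Then take $C_i=e_1v_i^{\mathrm T}$ and $C=\sqrt{K/m}\sum_{h\le m}e_he_h^{\mathrm T}$.

(c) For the lower bound, use $\lfloor K/m\rfloor$ copies of $e_1e_h^{\mathrm T}$ for each $h\le m$, with $C=\sqrt{\lfloor K/m\rfloor}\sum_{h\le m}e_he_h^{\mathrm T}$.

Hölder's inequality gives $\|C\|_{2,p}^2\le KH^s$, so it remains to replace $H$ by $m'=\min\{K,d\}$. Write $C=\sum_iA_iC_i$ with $\sum_iA_iA_i^{\mathrm T}\preceq I$. Then $\sum_i\|A_i\|_2^2\le m'$, so $\sum_i\|A_i\|_2\le\sqrt{Km'}$. For $p=1$, the triangle inequality finishes the proof.

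For $p>1$, let $p'$ be the conjugate exponent. Choose $U$ with $\|U\|_{2,p'}=1$ and $\langle U,C\rangle=\|C\|_{2,p}$. Write its columns as $\mu_hu_h$ with $\mu_h\ge0$ and $\|u_h\|_2=1$. The numbers $a_i^2=\sum_h\mu_h^{p'}\|A_i^{\mathrm T}u_h\|_2^2$ sum to at most $1$. Since $s=1-2/p'$,

$$\|C\|_{2,p}\le\sum_i\|A_i^{\mathrm T}U\|_{2,p'}\le\sum_i\|A_i\|_2^{s}\,a_i^{1-s}\le\Big(\sum_i\|A_i\|_2\Big)^{s}\Big(\sum_ia_i\Big)^{1-s}\le\sqrt{K\,m'^{\,s}}.\qquad∎$$

**Remark 10** *The loss already appears for $K=d=H=2$. Take $\delta=1/2<1/\sqrt3$. Lemma 5(b) realizes the correlations $e_1e_1^{\mathrm T}$ and $e_1e_2^{\mathrm T}$ on the support and $I_2/\sqrt3$ on a wrong block. The correct blocks have score $1$ in both the Frobenius norm and the sum of the column norms. The wrong block has Frobenius norm $\sqrt{2/3}<1$, but its column norms sum to $2/\sqrt3>1$.*

We turn to noise. The usual proof compares the best correct block with a wrong block through a single inner product. For a quadratic norm the two scores may be attained at different weights $W$, so we estimate the blocks separately, using the inverse Gram matrix.

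**Lemma 11** *Let $G=\Phi^{\mathrm T}\Phi$ satisfy $\|G-I\|_2\le\delta$ with $0<\delta<1$, and put $q=1-\delta^2$. Suppose that $C=GZ+\Phi^{\mathrm T}V$. Let $\|U\|_F=1$ and $y=\langle U,C\rangle$. Then, for some $\theta\in[0,\pi]$,*

$$\big|q\langle U,Z\rangle-(1+\delta\cos\theta)y\big|\le\delta\sin\theta\sqrt{\|C\|_F^2-y^2}+\sqrt{q(1+\delta\cos\theta)}\,\|V\|_F. \tag{10}$$

**Proof** The eigenvalues of $qG^{-1}$ lie in $[1-\delta,1+\delta]$, so $qG^{-1}=I+\delta O$ with $O$ symmetric and $\|O\|_2\le1$. Define $\cos\theta=\langle U,OU\rangle$. Then $OU=(\cos\theta)U+U'$, where $\langle U',U\rangle=0$ and $\|U'\|_F\le\sin\theta$. From $Z=G^{-1}(C-\Phi^{\mathrm T}V)$ we get

$$q\langle U,Z\rangle=(1+\delta\cos\theta)y+\delta\langle U',C-yU\rangle-q\langle\Phi G^{-1}U,V\rangle .$$

Moreover, $\|\Phi G^{-1}U\|_F^2=\langle U,G^{-1}U\rangle=(1+\delta\cos\theta)/q$. The Cauchy–Schwarz inequality now gives (10). ∎

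For $K\ge2$ and $0<\delta<1/\sqrt{K+1}$, define

$$\alpha=\max_{0\le\theta\le\pi}\frac{\sqrt{1+\delta\cos\theta}}{1+\delta\cos\theta-\delta\sqrt K\sin\theta}, \tag{11}$$

$$\gamma_K(\delta)=\frac1{\sqrt{1-\delta^2}}\max_{0\le\varphi\le\pi}\Big\{\alpha\big(1+\delta\cos\varphi+\delta\sqrt{K-1}\sin\varphi\big)+\sqrt{1+\delta\cos\varphi}\Big\}. \tag{12}$$

The denominator in (11) is at least $1-\sqrt{K+1}\,\delta>0$. Taking $\theta=\pi/2$ shows that $\alpha\ge1$, and then $\varphi=0$ shows that $\gamma_K(\delta)\ge2/\sqrt{1-\delta}$.

**Theorem 12** *Let $K\ge2$ and $0<\delta<1/\sqrt{K+1}$.*

*(a) Let $\|\cdot\|_{\mathcal W}$ be a quadratic norm. Suppose that $\delta_{K+1}\le\delta$, $\|V\|_{\mathcal W}\le\varepsilon$, and $X$ is block $K$-joint sparse with*
$$\min_{i\in\Omega}\|X[i]\|_{\mathcal W}>\gamma_K(\delta)\,\varepsilon .$$
*Then Algorithm 1 with score $\|\cdot\|_{\mathcal W}$ and stopping rule $\|R^k\|_{\mathcal W}\le\varepsilon$ succeeds.*

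*(b) If $d,H\ge K+1$ and the norm is $\|\cdot\|_2$ or $\|\cdot\|_{2,\infty}$, then (a) is false with any smaller constant in place of $\gamma_K(\delta)$.*

**Proof** Put $q=1-\delta^2$.

(a) Suppose that the selected indices form a proper subset $\Gamma$ of $\Omega$, and let $T=\Omega\setminus\Gamma$. The residual is

$$R=\mathscr P^\perp[\Gamma]\Psi[T]X[T]+\mathscr P^\perp[\Gamma]V.$$

By Lemma 1, $\|R\|_{\mathcal W}\ge\sqrt{1-\delta}\,\|X[i]\|_{\mathcal W}-\varepsilon>\varepsilon$ for $i\in T$, so the algorithm has not stopped.

Put $C=\Psi^{\mathrm T}R$ and let $c$ be the largest of all the scores $\|C[l]\|_{\mathcal W}$. Assume, for a contradiction, that some index outside $T$ attains $c$. We first claim that

$$c\le\sqrt q\,\alpha\varepsilon. \tag{13}$$

This is clear if $c=0$. Otherwise the index attaining $c$ is a wrong index $j$, because $C$ vanishes on $\Gamma$. Choose $W\in\mathcal W$ with $\|C[j]W^{1/2}\|_F=c$, and put $T'=T\cup\{j\}$ and $\Phi=\mathscr P^\perp[\Gamma]\Psi[T']$. Then

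$$C[T']W^{1/2}=\Phi^{\mathrm T}\Phi\,X[T']W^{1/2}+\Phi^{\mathrm T}VW^{1/2}.$$

By Lemma 1, we may apply Lemma 11 to this identity. Let $U$ equal $C[j]W^{1/2}/c$ in block $j$ and vanish elsewhere. Then $y=c$, and $\langle U,X[T']W^{1/2}\rangle=0$ because $X[j]=\mathbf 0$. Since $\|C[T']W^{1/2}\|_F^2\le(K+1)c^2$, inequality (10) gives

$$c\big(1+\delta\cos\theta-\delta\sqrt K\sin\theta\big)\le\varepsilon\sqrt{q(1+\delta\cos\theta)},$$

which proves (13).

Next fix $i\in T$, and choose a new $W\in\mathcal W$ with $\|X[i]W^{1/2}\|_F=\|X[i]\|_{\mathcal W}$. Apply Lemma 11 in the same way with $T$ in place of $T'$. This time let $U$ equal $X[i]W^{1/2}/\|X[i]\|_{\mathcal W}$ in block $i$ and vanish elsewhere. Now $|y|\le c$ and $\|C[T]W^{1/2}\|_F^2\le Kc^2$. For some $\varphi\in[0,\pi]$ we obtain

$$\begin{aligned}
q\|X[i]\|_{\mathcal W}&\le(1+\delta\cos\varphi)y+\delta\sin\varphi\sqrt{Kc^2-y^2}+\varepsilon\sqrt{q(1+\delta\cos\varphi)}\\
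&\overset{(ii)}{\le}c\big(1+\delta\cos\varphi+\delta\sqrt{K-1}\sin\varphi\big)+\varepsilon\sqrt{q(1+\delta\cos\varphi)}\\
&\overset{(iii)}{\le}q\,\gamma_K(\delta)\,\varepsilon .
\end{aligned}$$

Step (ii) is trivial for $c=0$. For $c>0$ it holds because the derivative of the first line with respect to $y\in[-c,c]$ is at least

$$1+\delta\cos\varphi-\frac{\delta\sin\varphi}{\sqrt{K-1}}\ge1-\sqrt2\,\delta>0.$$

Step (iii) uses (13) and (12). The resulting bound contradicts the hypothesis on $X$, so the next index lies in $T$.

Once all of $\Omega$ is selected, $\|R\|_{\mathcal W}=\|\mathscr P^\perp[\Omega]V\|_{\mathcal W}\le\varepsilon$, and the algorithm stops.

(b) Let $\theta$ and $\varphi$ attain (11) and (12), and put $c=\sqrt q\,\alpha$. We build $K+1$ single-vector problems in $\mathbb R^{K+1}$, indexed by $s=0,\dots,K$. Problem $0$ raises the correlation of the wrong index $K+1$. Problem $s\ge1$ hides a large coefficient at index $s$.

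Let $\Omega=\{1,\dots,K\}$, and write $\mathbf 1_S$ for the indicator vector of a set $S$. Using Householder reflections, or the identity where appropriate, choose symmetric orthogonal matrices $O_s$ such that

$$O_0e_{K+1}=\cos\theta\,e_{K+1}-\frac{\sin\theta}{\sqrt K}\mathbf 1_\Omega,$$

$$O_se_s=\cos\varphi\,e_s+\frac{\sin\varphi}{\sqrt{K-1}}\mathbf 1_{\Omega\setminus\{s\}},\qquad O_se_{K+1}=e_{K+1}\qquad(1\le s\le K).$$

Put $G_s=I-\delta O_s$ and $\Phi_s=G_s^{1/2}$, so that $qG_s^{-1}=I+\delta O_s$. Let $v_0$ be the unit vector in the direction $\Phi_0^{-1}e_{K+1}$. For $s\ge1$, let $v_s$ be the unit vector in the direction $-\Phi_s^{-1}e_s$. Finally, put

$$b_0=c\,\mathbf 1_{\Omega\cup\{K+1\}},\qquad b_s=c\,\mathbf 1_\Omega\quad(s\ge1),\qquad x_s=G_s^{-1}(b_s-\Phi_s^{\mathrm T}v_s).$$

Then $\Phi_s^{\mathrm T}(\Phi_sx_s+v_s)=b_s$. The choice of $c$ gives

$$(x_0)_{K+1}=\frac cq\big(1+\delta\cos\theta-\delta\sqrt K\sin\theta\big)-\sqrt{\frac{1+\delta\cos\theta}q}=0.$$

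For $s\ge1$ we have $(x_s)_{K+1}=0$ and

$$(x_s)_s=\frac cq\big(1+\delta\cos\varphi+\delta\sqrt{K-1}\sin\varphi\big)+\sqrt{\frac{1+\delta\cos\varphi}q}=\gamma_K(\delta).$$

Let $\Psi$ be the direct sum of $\Phi_0,\dots,\Phi_K$ and $d-K-1$ identity matrices of order $K+1$. Its $l$-th block consists of the $l$-th column of each summand. Then $\delta_{K+1}=\delta$. Let column $s+1$ of $X$ and of $V$ be $x_s$ and $v_s$, placed in the summand $\Phi_s$. Set the other columns to zero.

All blocks of $X$ and of $\Psi^{\mathrm T}Y$ are diagonal, and the nonzero columns of $V$ are orthonormal. Hence, in either of the two norms, $V$ has norm $1$, each $X[i]$ with $i\in\Omega$ has norm at least $\gamma_K(\delta)$, and all $K+1$ scores equal $c$.

Now replace $v_0$ by $(1+\eta)v_0$ with $\eta>0$, keeping $X$ fixed. Since $\Phi_0^{\mathrm T}v_0$ is a positive multiple of $e_{K+1}$, only the score of the wrong block changes, and it increases. Thus the algorithm fails with $\varepsilon=1+\eta$. Letting $\eta\to0$ proves (b). ∎

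The exact constant turns out to be very close to the one in (3).

**Corollary 13** *For $K\ge2$ and $0<\delta<1/\sqrt{K+1}$,*

$$\frac{2-4/(K+1)}{1-\sqrt{K+1}\,\delta}\le\gamma_K(\delta)\le\frac{2}{1-\sqrt{K+1}\,\delta}. \tag{14}$$

*Consequently, for $K\ge2$, the guarantee (3) holds with any quadratic norm in place of the Frobenius norm. For every other score it fails already when $\varepsilon=0$. No smaller absolute constant can replace the factor $2$ for all quadratic norms and all $K,d,H$.*

**Proof** Put $n=K+1\ge3$, $u=\sqrt n\,\delta$ and $q=1-\delta^2$.

For the lower bound, take $\cos\theta=-1/\sqrt n$ in (11). This gives $\alpha\ge(1-1/n)/(1-u)$. Taking $\varphi=\pi/2$ in (12) then gives

$$(1-u)\gamma_K(\delta)\ge\Big(1-\frac1n\Big)\Big(1+u-\frac{2u}n\Big)+1-u\ge2-\frac4n .$$

For the upper bound we use the inequality $\sqrt{A^2+B}\le A+B/(2A)$, valid for $A>0$ and $B\ge-A^2$. At the maximizing $\theta$ in (11),

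$$\alpha\big(1+\delta\cos\theta-\delta\sqrt K\sin\theta\big)\le1+\tfrac12\delta\cos\theta.$$

Since $\alpha\ge1$, it follows that

$$\alpha-1\le\delta\sqrt{K\alpha^2+(\alpha-\tfrac12)^2}=\delta\sqrt{n\alpha^2-\alpha+\tfrac14}\le u\alpha-\frac{3u}{8n}.$$

Therefore $\alpha\le a:=b/(1-u)$, where $b=1-3u/(8n)\ge7/8$. Treating (12) in the same way, and using $a\ge1$, we get

$$\sqrt q\,\gamma_K(\delta)\le a+1+\delta\sqrt{na^2-\big(a^2-a-\tfrac14\big)}\le(1+u)a+1-\frac u{2n}\Big(a-\frac54\Big).$$

Multiplication by $1-u$ yields

$$(1-u)\sqrt q\,\gamma_K(\delta)\le2-\frac u{2n}\Big(2u-\frac12+b\Big)\overset{(iv)}{\le}2-\frac{19}{16}\delta^2\overset{(v)}{\le}2\sqrt q .$$

Here (iv) uses $b-\frac12\ge\frac38u$. Step (v) uses $2-2\sqrt q=2\delta^2/(1+\sqrt q)$ and $q\ge2/3$. This proves (14).

The guarantee (3) now follows from Theorem 12(a) with $\delta=\delta_{K+1}$, or with a small $\delta>0$ if $\delta_{K+1}=0$. The second consequence follows from Theorems 7(b) and 8. The third follows from Theorem 12(b) and (14). ∎

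**Remark 14** *Two comparisons with the Frobenius score are useful.*

*First, [11] [12] lower the constant in (3) to $1/\sqrt{1-\delta}+\sqrt{1+\delta}/(1-u)$, where $u=\sqrt{K+1}\,\delta$. For fixed $u\in(0,1)$ and $K\to\infty$, this tends to $(2-u)/(1-u)$, while $\gamma_K(\delta)$ tends to $2/(1-u)$. So that improvement does not extend to all quadratic norms.*

*Second, the spectral score tolerates noise of spectral norm $\varepsilon$ with a constant independent of $d$ and $H$, and the Frobenius score cannot. Let $\Psi=I$ and $r=\min\{d,H\}$. Let the only nonzero blocks of $X$ and $V$ be $X[1]=\mu e_1e_1^{\mathrm T}$ and $V[2]=\varepsilon\sum_{h\le r}e_he_h^{\mathrm T}$. The Frobenius score selects a wrong index whenever $0<\mu<\varepsilon\sqrt r$, while the spectral version succeeds for $\mu>2\varepsilon$. More generally, for blocks $X[i]$ of rank one, Corollary 13 gives the condition (3) with $\varepsilon$ bounding $\|V\|_2$ rather than $\|V\|_F$.*

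The Frobenius norm is thus one of many optimal scores. It becomes essentially unique if $L$ indices are selected at once, as in [19]. The following characterization is in the spirit of Kwapień's theorem on Hilbert spaces [24], and its proof borrows the maximal determinant argument behind John's ellipsoid. The implication from (a) to (b) is in substance the first-iteration estimate of [19].

**Theorem 15** *For a score $f$, the following are equivalent.*

*(a) $f(C)=\|CW^{1/2}\|_F$ for one positive definite matrix $W$.*

*(b) For all $K,L\ge1$, all $\Psi$ with $\delta_{K+L}<\sqrt{L/(K+L)}$ and all nonzero block $K$-joint sparse $X$, every set of $L$ indices with the largest scores $f(\Psi[i]^{\mathrm T}\Psi X)$ meets $supp(X)$.*

**Proof** In the notation of Lemma 5, the inequality $\delta<\sqrt{L/(K+L)}$ means $t^2<L/K$.

Assume (a), and let $c>0$ be the largest score on $supp(X)$. If $L$ wrong indices had scores at least $c$, then pairing (7) with $W$ would give $Lc^2\le t^2Kc^2$. This is impossible, so (b) holds.

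Assume (b). Choose $W\in\mathcal W_f$ of maximal determinant, which is positive by Lemma 4. Differentiating $\log\det$ along segments in $\mathcal W_f$ gives $\langle W',W^{-1}\rangle\le H$ for all $W'\in\mathcal W_f$. Hence $S=W^{-1}/H$ satisfies (6), and $\langle W,S\rangle=1$.

We know that $f(C)\ge\|CW^{1/2}\|_F$ for all $C$. Suppose that the inequality is strict at some $B_0$. Rescale $B_0$ so that $B_0^{\mathrm T}B_0\preceq S$. By the spectral theorem we can write $S=\sum_{s=0}^rB_s^{\mathrm T}B_s$ with nonzero $B_s\in\mathbb R^{d\times H}$ and $r\le H$. Then

$$\beta:=\sum_sf(B_s)^2>\langle W,S\rangle=1.$$

For a positive integer $n$, form $C[J]$ from $\lfloor nf(B_s)^2\rfloor$ copies of each $B_s/f(B_s)$. Form $C[\Omega]$ from $\lceil n\lambda_l\rceil$ copies of each $C_l$ in (6). Then

$$C[J]^{\mathrm T}C[J]\preceq nS\preceq C[\Omega]^{\mathrm T}C[\Omega].$$

The numbers of blocks satisfy $L\ge n\beta-H-1$ and $K\le n+\nu+1$, so $L>K$ for large $n$. Choose $t$ with $1<t<\sqrt{L/K}$, and apply Lemma 5(b) to $C[\Omega]$ and $tC[J]$. We obtain $\Psi$ with $\delta_{K+L}<\sqrt{L/(K+L)}$ and a nonzero $X$. All $L$ blocks in $J$ are wrong and have score $t>1$, while the other scores are at most $1$. This contradicts (b), so (a) holds. ∎

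## 4. Conclusions and Future Works

The norm in the identification step of BMMV matters for matrix-valued correlations, although for $d=1$ all norms have the same noiseless threshold. The exact threshold of any score is (8). For $K\ge2$, the scores that reach $1/\sqrt{K+1}$ are the maxima of weighted Frobenius norms, and each of them satisfies the noisy guarantee (3) in its own norm. For the spectral norm and the largest column norm with $d,H\ge K+1$, the exact noise constant is (12).

Several questions remain. We have not found the exact noise constant for the Schatten norms with $2<p<\infty$, or for the spectral norm when $d$ or $H$ is at most $K$. For the column norms with $1\le p<2$, Corollary 9 determines $\Lambda_K^2$ only within a factor of $2$ when $\min\{K,d,H\}$ does not divide $K$. Our extremal matrices are square, as is usual in sharpness results of this kind, and it would be useful to know how the scores compare for typical matrices with $M\ll N$. Finally, our scores are fixed functions of a single correlation matrix. Rules that adapt to the residual, such as the one in [18], need a separate classification.
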